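\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\veps}{\varepsilon}
\newcommand{\hM}{\widehat{M}}
\newcommand{\bM}{\bar{M}}

\title{The Statistical Value of Suspending Episodes in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that operates several copies of a system can often leave one episode unfinished, work on others, and return to it later, even though it cannot duplicate a state.
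This kind of access lies between online reinforcement learning and learning with resets, whose sample complexities can differ exponentially.
We determine how much it can help.
For any class of $N$ environments, a learner that interleaves $n$ episodes arbitrarily can be emulated by an online learner with $O(n\log N)$ episodes, regardless of the horizon and the numbers of states and actions.
The order $n\log N$ is optimal, even when only two episodes are open at a time.
Under $Q^\star$-realizability, $N$ can be replaced by the size of the value function class.
For unrestricted classes, in contrast, $k$ open episodes can be exponentially more useful than $k-1$.
Cumulative regret behaves differently from sample complexity: on a class of polynomial size, keeping $k$ episodes open can reduce the regret from $\Omega(k)$ to a constant.
We show that this additive gain is the only one, up to logarithmic factors and a square-root term.
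\end{abstract}

%-------------------------------------------------------------------
\section{Introduction}

Experiments on multistage systems are often run side by side.
A half-processed wafer can wait on a shelf while other wafers are measured.
A conversation with one customer can be continued after hearing from others, and a vectorized simulator advances many episodes in turn.
In each case, the next action of one episode may be chosen after seeing how the other episodes respond.
However, the learner usually cannot copy a state: once a treatment has been applied, the untreated wafer is gone.
We refer to this kind of access as \emph{suspension}.

The theory of reinforcement learning (RL) has concentrated on the two neighboring protocols.
An \emph{online} learner must finish each episode before starting the next.
A learner with \emph{resets} may return to any visited state as often as it likes.
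Resets can reduce the sample complexity exponentially \citep{wang2021,li2021}, but they combine two abilities: postponing a decision, and drawing several transitions from one state.
Suspension provides only the first.
Algorithms designed for resets therefore cannot be run with it, and lower bounds proved for online learners do not cover it.
In particular, the usual argument that a parallel learner can be executed sequentially fails.
If each of two episodes needs an observation from the other before it acts, neither can be played first.
To our knowledge, it has remained open how many episodes suspension can save.

We answer this question as follows.
\begin{itemize}
\item On a class of $N$ environments, the largest possible saving is a factor $\Theta(\log N)$ (Theorems~\ref{thm:finite} and~\ref{thm:lower}).
\item The same upper bound holds if the only assumption is that $Q^\star$ belongs to a class of $N$ functions (Theorem~\ref{thm:convex}).
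\item On an arbitrary class with $A$ actions and horizon $H$, $O(n^2A^H)$ online episodes can replace $n$ interleaved ones.
An exponential dependence on $H$ is necessary, and every additional open episode can give an exponential saving (Theorems~\ref{thm:free} and~\ref{thm:lower}).
\item Over $T$ episodes and on a class of size $O(T^2)$, suspension can turn linear regret into constant regret.
We bound this effect in terms of the number of open episodes (Theorems~\ref{thm:regretlower} and~\ref{thm:regret}).
\end{itemize}
The main construction runs the given learner on $n-1$ simulated episodes and one real episode.
This is an online policy, because simulated episodes can be advanced at any moment.
If the simulation misrepresents what the learner would see on $n$ real episodes, then the single real episode carries $\Omega(1/n)$ units of information against the simulation.
Only $\log N$ units are available in total.

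\paragraph{Related Studies}
Suspended runs that are stored and later consumed were considered by \citet{kusakawa2022} in Bayesian optimization of multistage processes, where their benefit was assessed empirically.
Concurrent RL \citep{silver2013,guo2015,dimakopoulou2018} lets several agents share observations while acting, and asks for speedups close to the number of agents.
Our results determine by how much that number can be exceeded.
Stronger access models, in which states can be revisited or drawn from an exploratory distribution, were analyzed by \citet{li2021}, \citet{mhammedi2024}, \citet{krishnamurthy2025} and \citet{li2026}.

The closest comparisons of interleaved and sequential access come from outside RL.
\citet{sabato2016} emulate pool-based algorithms on a stream while keeping the number of selected elements fixed, which can require an exponentially long stream.
In local differential privacy, \citet{joseph2019} convert fully interactive protocols into sequential ones, with an overhead that depends on how the protocol spends its privacy budget.
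They also show that interaction does not help in testing between two convex hypotheses.
\citet{joseph2020} give an exponential separation.
Our overhead depends only on the size of the class, and the argument also applies to their setting.

Several of our tools are known.
Lemma~\ref{lem:jayram} is the Hellinger inequality of \citet{jayram2009}, which rests on the cut-and-paste property \citep{baryossef2004}.
It was used for lower bounds in distributed and private estimation by \citet{braverman2016} and \citet{duchi2019}; we use it to construct a learner.
Exploring around an online estimate of the model follows \citet{foster2021}.
The epochs and the stopped learner in our regret analysis are related to arguments of \citet{foster2023} and \citet{glasgow2023}.
Measuring information about an index rather than the whole model goes back to \citet{russo2016}, and was combined with convex subclasses by \citet{chen2025} and \citet{liu2025}.
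These decision-making studies all assume that each round ends before the next begins.
Finally, our hard instances use additive secret sharing and small-bias sets \citep{naor1993}.
Relaying messages between sessions is a familiar source of counterexamples in cryptography \citep{goldreich1996}.

%-------------------------------------------------------------------
\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm.
For distributions on a finite set, let $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$.
We use the standard inequalities $\TV(P,Q)\le\sqrt2\,h(P,Q)$ and $2h^2(P,Q)\le\KL(P\|Q)$.

\subsection{Episodic Decision Processes}

Fix a finite observation set, a set of $A$ actions, and a horizon $H$.
None of our upper bounds depends on the number of observations.
A \emph{trajectory} is a sequence $\tau=(o_1,a_1,\dots,o_H,a_H,o_{H+1})$, and a \emph{history} is a prefix that ends in an observation.
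An \emph{environment} $M$ specifies the law of each observation given the preceding part of the same episode.
This includes Markov decision processes (MDPs) and partially observed MDPs.
A \emph{policy} $\pi$ specifies the law of each action given the history.

Let $M(\tau)$ be the product of the observation probabilities along $\tau$, and let $\pi(\tau)$ be the product of the action probabilities.
The law of an episode is
\[
P_M^\pi(\tau)=\pi(\tau)M(\tau).
\]
A convex combination of the functions $M(\cdot)$ is again an environment: it draws a hidden component afresh at the start of each episode.
Its conditional laws after impossible histories are fixed arbitrarily.
Convex combinations of policies are defined in the same way.

Rewards are part of the observations, so the return is a known function $g(\tau)\in[0,1]$.
Define $J_M(\pi)=\sum_\tau P^\pi_M(\tau)g(\tau)$ and $V_M^\star=\max_\pi J_M(\pi)$, and let $\pi_M$ be an optimal policy.
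For a history $x$, let $V_M(x)$ and $Q_M(x,a)$ be the optimal conditional expectations of $g$ given $x$ and given $(x,a)$, respectively.
Thus, $Q_M$ is the usual $Q^\star$ plus the rewards already collected.
We also write
\[
d_\pi^2(M,M')=h^2(P_M^\pi,P_{M'}^\pi)=1-\sum_\tau\pi(\tau)\sqrt{M(\tau)M'(\tau)}.
\]
This quantity is affine in $\pi$, and
\begin{equation}\label{eq:value}
|J_M(\pi)-J_{M'}(\pi)|\le\sqrt2\,d_\pi(M,M').
\end{equation}

\subsection{Learning with Suspension}

An \emph{$n$-episode learner} $\sL$ makes a sequence of possibly randomized moves, each based on everything it has seen.
A move either opens a new episode and reveals its first observation, or applies an action to an open episode and reveals that episode's next observation.
An episode closes after $H$ actions, and no move can be undone.
The learner opens and closes exactly $n$ episodes, numbered in the order of opening, and then outputs a deterministic policy.
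Abandoning an episode is modeled by finishing it with arbitrary actions.
We define the learner on all observation sequences, so that it can be run in any environment.

The learner has \emph{capacity} $k$ if at most $k$ episodes are ever open at once.
Capacity one is online RL, and capacity $\infty$ is unrestricted suspension.
For a known class $\cM$, let $n_k(\cM,\veps,\delta)$ be the least $n$ for which some learner of capacity $k$ outputs $\hat\pi$ satisfying $V^\star_M-J_M(\hat\pi)\le\veps$ with probability at least $1-\delta$, for every $M\in\cM$.

The \emph{transcript} $\omega$ lists all moves, all observations and the output.
It determines the trajectories $\tau_1,\dots,\tau_n$.
If episode $i$ runs in environment $M_i$, the chain rule shows that $\omega$ has probability
\begin{equation}\label{eq:factor}
\alpha(\omega)\prod_{i=1}^nM_i(\tau_i),
\end{equation}
where $\alpha(\omega)$ is the product of the probabilities of the learner's choices.
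We denote this law by $\PP_M$ when $M_1=\dots=M_n=M$.

%-------------------------------------------------------------------
\section{Proposed Method}

We convert a given $n$-episode learner $\sL$ into an online learner in two steps.
The first turns $\sL$ into a policy for one episode, and the second updates the model on which that policy relies.

\subsection{Embedded Policy}

Let $\bM$ be any environment that we can simulate.
The \emph{embedded policy} $p[\bM]$ draws $i$ uniformly from $[n]$ and runs $\sL$.
Moves addressed to episode $i$ are forwarded to the real environment, and all other moves are answered by simulating $\bM$.
Exactly one real episode is used, so $p[\bM]$ is an ordinary randomized policy.

\begin{theorem}\label{thm:embed}
For every $n$-episode learner and all environments $M$ and $\bM$,
\[
h^2(\PP_M,\PP_{\bM})\le4n\,d^2_{p[\bM]}(M,\bM).
\]
In particular, $\TV(\PP_M,\PP_{\bM})\le\sqrt{8n}\,d_{p[\bM]}(M,\bM)$.
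\end{theorem}

The policy on the right-hand side does not depend on $M$.
Replacing the episodes one at a time would not give this property, because the intermediate experiments would contain several real episodes.

\subsection{Online Emulation}\label{sec:alg}

Given a finite class $\cM$ and a budget $T$, the online learner proceeds as follows.
\begin{enumerate}
\item Let $w_1$ be the uniform distribution on $\cM$.
\item For $t=1,\dots,T$, form $\hM_t=\sum_Mw_t(M)M$ and play one episode with $\pi_t=p[\hM_t]$.
After observing the trajectory $\tau^t$, set $w_{t+1}(M)\propto w_t(M)P_M^{\pi_t}(\tau^t)$.
\item Draw $t$ uniformly from $[T]$, simulate all $n$ episodes of $\sL$ in $\hM_t$, and return the transcript.
\end{enumerate}
The procedure uses $\sL$ only as a black box.
It requires no guarantee for $\sL$ in the environments $\hM_t$, which generally lie outside $\cM$.

%-------------------------------------------------------------------
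\section{Theoretical Results}

Throughout, $N\ge2$ and $\eta\in(0,1)$.
All proofs are in the Appendix.

\paragraph{Finite Classes}
Our first guarantee concerns the entire transcript.

\begin{theorem}\label{thm:finite}
Let $|\cM|\le N$.
For every $M\in\cM$, the transcript returned in Section~\ref{sec:alg} has a law within total variation distance $2\sqrt{n\log N/T}$ of $\PP_M$.
Consequently,
\[
n_1(\cM,\veps,\delta+\eta)\le\left\lceil4\eta^{-2}\,n_\infty(\cM,\veps,\delta)\log N\right\rceil .
\]
\end{theorem}

Since the transcript is reproduced, the same overhead applies to other goals, such as policy evaluation and reward-free exploration.

The theorem also transfers online lower bounds to suspension.
For example, take the feature dimension equal to $H$ in the construction of \citet{wang2021}.
This gives $2^{O(H)}$ MDPs with a common feature map, linear $Q^\star$ and a constant action gap, on which online learners need $2^{\Omega(H)}$ episodes to reach a fixed accuracy and confidence.
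By Theorem~\ref{thm:finite}, unrestricted suspension also needs $2^{\Omega(H)}$ episodes.
Linear $Q^\star$ and a constant gap permit polynomial sample complexity when states can be revisited \citep{li2021}.
That advantage of resets therefore depends on sampling repeatedly from the same state.

\paragraph{Value Function Classes}
Model-free assumptions define classes that are far too large for Theorem~\ref{thm:finite}.
Several of them have the following structure.

\begin{assumption}\label{ass:convex}
The class $\cM$ is a union of convex sets $\cM_1,\dots,\cM_N$.
For each $j$, a single policy is optimal in every environment of $\cM_j$.
\end{assumption}

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{ass:convex}, for every $\veps>0$,
\[
n_1(\cM,\veps/\eta,\delta+2\eta)\le\left\lceil4\eta^{-2}\,n_\infty(\cM,\veps,\delta)\log N\right\rceil .
\]
\end{theorem}

To apply this to $Q^\star$-realizability, let $\mathcal F$ be a finite class of functions of $(x,a)$.
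Let $\cM_f$ consist of all environments with $Q_M=f$ on reachable histories.
In a mixture of such environments, the law of the next observation is a convex combination of the laws in those components that can reach the current history.
Hence, $f$ still satisfies the Bellman optimality equations, and $\cM_f$ is convex.
The greedy policy of $f$ is optimal throughout $\cM_f$, so Assumption~\ref{ass:convex} holds with $N=|\mathcal F|$.
The class includes history-dependent environments, which are MDPs once histories are taken as states.

Policy realizability is covered as well, because the optimality of a fixed policy is a system of linear inequalities in $M$.

\paragraph{Arbitrary Classes}
Without any knowledge of the environment, one could play random actions and accept a group of $n$ episodes only if it agrees with $\sL$.
This takes about $A^{Hn}$ attempts.
The exponential dependence on $n$ can be removed.

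\begin{theorem}\label{thm:free}
For every $n$-episode learner, there is an online learner that plays $n\lceil2nA^H/\eta^2\rceil$ episodes with uniformly random actions and, in every environment $M$, returns a transcript whose law is within total variation distance $\eta$ of $\PP_M$.
\end{theorem}

\paragraph{Lower Bounds}
We next show that the factor $\log N$, and a factor exponential in $H$, cannot be avoided.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] There are absolute constants $c>0$ and $N_0$ with the following property.
For all $n\ge24$ and $N\ge N_0$, there are a class $\cM$ of at most $N$ MDPs and an $\veps>0$ such that
\[
n_2(\cM,0,1/8)\le n,\qquad n_1(\cM,\veps,1/4)\ge c\,n\log N .
\]
\item[(b)] Let $k\ge2$ and $2^r\ge8k^2$.
There is a class $\cM$ of MDPs with two actions, horizon $(k+1)r$, and at most $2^r$ distinct functions $Q^\star$, such that
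\[
n_k(\cM,0,1/8)\le k,\qquad n_{k-1}(\cM,1/2,1/2)\ge\frac{2^{r/2}}{2\sqrt{k+2}}-1 .
\]
\item[(c)] Suppose that one-way functions exist.
For $k=2$, the classes in (b) have subclasses of size at most $4^r$ with the following properties for all large $r$.
A polynomial-time learner of capacity two finds an optimal policy from two episodes with probability at least $7/8$.
No polynomial-time online learner outputs a circuit for a $1/2$-optimal policy with probability at least $1/2$ on every member.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:finite} up to an absolute constant, jointly in $n$ and $N$.
Part (b) shows that the capacities form a strict hierarchy, and that convexity cannot be dropped from Theorem~\ref{thm:convex}.
In part (c), $O(r)$ online episodes suffice by Theorem~\ref{thm:finite}.
Suspension can therefore give a superpolynomial computational saving even where its statistical saving is small.

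%-------------------------------------------------------------------
\section{Extensions}

\paragraph{Cumulative Regret}
Let $R_k(\cM,T)$ be the minimax value of $TV_M^\star-\E\sum_{i=1}^Tg(\tau_i)$ over $T$-episode learners of capacity $k$ and $M\in\cM$.
The direct analogue of Theorem~\ref{thm:finite} is false for this criterion.

\begin{theorem}\label{thm:regretlower}
For every $k\ge128$, there is a class $\cM$ of at most $4k^2$ MDPs such that, for all $T\ge k$,
\[
R_k(\cM,T)\le1,\qquad R_1(\cM,T)\ge k/40 .
\]
\end{theorem}

Taking $k=T$ separates constant regret from linear regret.
The reason is that information gathered by $k$ open episodes can improve the returns of those same episodes.
The next theorem shows that this accounts for essentially the whole gain.

\begin{theorem}\label{thm:regret}
Let $|\cM|\le N$, $T\ge2$ and $L=\lceil\log(NT)\rceil$.
For an absolute constant $C$,
\[
R_1(\cM,T)\le C\sqrt{TL}+CL\sum_m\bigl(R_k(\cM,m)+k\bigr),
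\]
where $m$ ranges over $1,2,4,\dots$ up to $\max\{1,T/L\}$.
In particular,
\[
R_1(\cM,T)=O\Bigl(\sqrt{TL}+\bigl(R_k(\cM,T)+k\bigr)L\log T\Bigr).
\]
\end{theorem}

For instance, if $R_k(\cM,m)\le D\sqrt m$ for all $m$, then $R_1(\cM,T)=O((D+1)\sqrt{TL}+kL\log T)$.

\paragraph{Local Privacy}
Returning to a suspended episode resembles returning to a user in a locally private protocol.
Suppose that $n$ users hold independent data from a distribution on a finite set.
In a \emph{fully interactive} protocol, an analyst repeatedly selects a user, who sends a randomized reply based on their own datum and the public transcript.
The law of the transcript must be differentially private in each user's datum.
In a \emph{sequentially interactive} protocol, each user replies only once \citep{joseph2019}.
We assume that there are finitely many transcripts.

\begin{corollary}\label{cor:ldp}
Given a fully interactive protocol with $n$ users, each of the following can be achieved by a sequentially interactive protocol with the same privacy parameters and $\lceil4\eta^{-2}n\log N\rceil$ users.
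\begin{enumerate}
\item[(a)] If the data distribution belongs to a known set of size $N$, the transcript can be reproduced within total variation distance $\eta$.
\item[(b)] Suppose that the protocol learns a class of $N$ concepts, in the distribution-free realizable setting, to error $\veps>0$ with probability $1-\delta$.
Then the class can be learned to error $\veps/\eta$ with probability $1-\delta-2\eta$.
\end{enumerate}
\end{corollary}

Thus, the exponential separation of \citet{joseph2020} has no counterpart for realizable learning of concepts with polynomial description length, at constant accuracy and confidence.

%-------------------------------------------------------------------
\section*{Conclusion}
Suspension without duplication of states can reduce the sample complexity by a factor of order $\log N$ and no more, where $N$ counts environments.
The upper bound persists when $N$ counts optimal value functions.
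Larger benefits are possible for very large nonconvex classes, for computation, and for regret.
We have not determined whether the factor $n^2$ in Theorem~\ref{thm:free}, or the logarithmic factors and the square-root term in Theorem~\ref{thm:regret}, are necessary.

%-------------------------------------------------------------------
\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Hellinger Distance between Interleaved Runs}

The following inequality is due to \citet{jayram2009}.
We include a proof in the form that we need.

\begin{lemma}\label{lem:jayram}
Let $\alpha,u_i,\bar u_i$, $i\in[n]$, be nonnegative functions on a finite set.
Suppose that $\PP_S=\alpha\prod_{i\in S}u_i\prod_{i\notin S}\bar u_i$ is a probability distribution for every $S\subseteq[n]$.
Then,
\[
h^2(\PP_{[n]},\PP_\emptyset)\le4\sum_{i=1}^nh^2(\PP_{\{i\}},\PP_\emptyset).
\]
\end{lemma}

\begin{proof}
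Let $v_S=\sqrt{\PP_S}$, which is a Euclidean unit vector, and put $D(S)=\|v_S-v_\emptyset\|^2=2h^2(\PP_S,\PP_\emptyset)$.
If $S$ and $S'$ are disjoint, then $v_Sv_{S'}=v_{S\cup S'}v_\emptyset$ pointwise.
Hence, $\|v_S-v_{S'}\|^2=D(S\cup S')$.

Take disjoint sets $S_1,\dots,S_\ell$ with $\ell$ even, and put $z_i=v_{S_i}-v_\emptyset$.
We have
\[
\sum_{i<j}D(S_i\cup S_j)=\sum_{i<j}\|z_i-z_j\|^2
=\ell\sum_i\|z_i\|^2-\Bigl\|\sum_iz_i\Bigr\|^2\le\ell\sum_iD(S_i).
\]
A uniformly random perfect matching of $[\ell]$ contains each pair with probability $1/(\ell-1)$.
The sets can therefore be merged in pairs so that the sum of their $D$-values grows by a factor of at most $\ell/(\ell-1)$.

Start with the singletons, add empty sets until their number is a power of two, and merge repeatedly until only $[n]$ remains.
The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}$.
This is at most $4$, because $\prod_{j\ge2}(1-2^{-j})\ge1-\sum_{j\ge2}2^{-j}=1/2$.
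\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Set $u_i(\omega)=M(\tau_i)$ and $\bar u_i(\omega)=\bM(\tau_i)$.
By \eqref{eq:factor}, $\PP_S$ is the law of the transcript when the episodes in $S$ run in $M$ and the others run in $\bM$.
Let $p_i$ be the embedded policy with the index fixed to $i$.
Its weight on a trajectory is
\[
p_i(\tau)=\sum_{\omega:\,\tau_i=\tau}\alpha(\omega)\prod_{j\ne i}\bM(\tau_j).
\]
It follows that
\[
h^2(\PP_{\{i\}},\PP_\emptyset)=1-\sum_\tau p_i(\tau)\sqrt{M(\tau)\bM(\tau)}=d^2_{p_i}(M,\bM).
\]
Since $d_\pi^2$ is affine in $\pi$, these terms sum to $n\,d^2_{p[\bM]}(M,\bM)$.
Lemma~\ref{lem:jayram} completes the proof.
\end{proof}

\section{Upper Bounds on Sample Complexity}

\subsection{Finite Classes}

We begin with a standard property of Bayesian mixtures.

\begin{lemma}\label{lem:est}
Let the true environment $M$ belong to a class of size at most $N$.
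Form $\hM_t$ as in Section~\ref{sec:alg}, but allow each $\pi_t$ to be any policy determined by the past.
Then, with $d_t=d_{\pi_t}(M,\hM_t)$,
\[
\E\exp\Bigl(\sum_{t=1}^Td_t^2\Bigr)\le\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $X_t=\bigl(P^{\pi_t}_{\hM_t}(\tau^t)/P^{\pi_t}_M(\tau^t)\bigr)^{1/2}$.
Its conditional expectation given the past is $1-d_t^2\le e^{-d_t^2}$, so $\E\prod_tX_te^{d_t^2}\le1$.
The normalizing constants in the update of $w_t$ telescope, giving
\[
\prod_tP^{\pi_t}_{\hM_t}(\tau^t)=\frac1{|\cM|}\sum_{M'\in\cM}\prod_tP^{\pi_t}_{M'}(\tau^t)\ge\frac1N\prod_tP^{\pi_t}_M(\tau^t).
\]
Thus, $\prod_tX_t\ge N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:est} and Jensen's inequality, $\E\sum_td_t^2\le\frac12\log N$.
The returned transcript has law $T^{-1}\sum_t\E\,\PP_{\hM_t}$.
By convexity, Theorem~\ref{thm:embed} and the Cauchy--Schwarz inequality, its distance from $\PP_M$ is at most
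\begin{equation}\label{eq:average}
\frac1T\sum_t\E\,\TV(\PP_M,\PP_{\hM_t})\le\frac{\sqrt{8n}}T\sum_t\E d_t\le2\sqrt{\frac{n\log N}T}.
\end{equation}
For the second claim, output the policy contained in the transcript.
\end{proof}

\subsection{Unions of Convex Classes}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\sL$ attain $n=n_\infty(\cM,\veps,\delta)$, and let $T=\lceil4\eta^{-2}n\log N\rceil$.
The loss $\ell(M,\pi)=V_M^\star-J_M(\pi)$ is nonnegative.
By Assumption~\ref{ass:convex}, it is affine in $M$ on each $\cM_j$.

\emph{Step 1: a learner for a fixed prior.}
Draw $M$ from a finitely supported prior on $\cM$, and let $Y$ be the least index with $M\in\cM_Y$.
Writing $\mathcal H_t=(\tau^1,\dots,\tau^{t-1})$, define
\[
\hM_t=\E[M\mid\mathcal H_t],\qquad M_t'=\E[M\mid\mathcal H_t,Y].
\]
Convexity gives $M'_t\in\cM_Y$.
The learner plays $\pi_t=p[\hM_t]$ in round $t$.
At the end, it draws $t$ uniformly and returns the output $\hat\pi$ of a fresh simulation of $\sL$ in $\hM_t$.

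\emph{Step 2: information about $Y$.}
Since $P_M^\pi$ is affine in $M$, the law of $\tau^t$ is $P^{\pi_t}_{M'_t}$ given $(\mathcal H_t,Y)$, and $P^{\pi_t}_{\hM_t}$ given $\mathcal H_t$.
The chain rule for mutual information yields
\[
\log N\ge\sum_tI(Y;\tau^t\mid\mathcal H_t)
=\sum_t\E\,\KL\bigl(P^{\pi_t}_{M'_t}\,\big\|\,P^{\pi_t}_{\hM_t}\bigr)
\ge2\sum_t\E\,d^2_{\pi_t}(M'_t,\hM_t).
\]
As in \eqref{eq:average}, we obtain $T^{-1}\sum_t\E\,\TV(\PP_{M'_t},\PP_{\hM_t})\le\eta$.
The guarantee of $\sL$ applies to $M'_t$, because $M'_t\in\cM$.
Therefore, $\ell(M'_t,\hat\pi)\le\veps$ with probability at least $1-\delta-\eta$.

\emph{Step 3: the true environment.}
Given $(t,\mathcal H_t,Y)$, the policy $\hat\pi$ is independent of $M$.
As the loss is affine on $\cM_Y$,
\[
\E[\ell(M,\hat\pi)\mid t,\mathcal H_t,Y,\hat\pi]=\ell(M'_t,\hat\pi).
\]
When the right-hand side is at most $\veps$, Markov's inequality bounds the conditional probability of $\ell(M,\hat\pi)>\veps/\eta$ by $\eta$.
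Hence, $\ell(M,\hat\pi)\le\veps/\eta$ with probability at least $1-\delta-2\eta$ under the prior.

\emph{Step 4: removing the prior.}
There are finitely many deterministic online learners with $T$ episodes, and every randomized learner is equivalent to a mixture of them.
Associate with each $M\in\cM$ the vector of their success probabilities.
We have shown that every finite convex combination of these vectors has a coordinate of size at least $1-\delta-2\eta$.
This property extends to their closed convex hull, which is compact.
The minimax theorem now gives one mixture of learners that achieves this success probability for every $M\in\cM$.
\end{proof}

\subsection{Arbitrary Classes}

We use importance resampling over all combinations of the sampled episodes.
The normalizing sum is a product-form estimator in the sense of \citet{kuntz2022}.

\begin{proof}[Proof of Theorem~\ref{thm:free}]
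Let $\mu(\tau)=A^{-H}M(\tau)$ be the law of an episode with uniform actions.
Let $\bar\alpha(\tau_{1:n})$ be the sum of $\alpha(\omega)$ over the transcripts with trajectories $\tau_{1:n}$.
By \eqref{eq:factor}, the trajectories of $\sL$ have density $W=A^{Hn}\bar\alpha$ with respect to $\mu^{\otimes n}$.
Given the trajectories, the transcript has law $\alpha/\bar\alpha$.
Neither of these functions depends on $M$.

For $S\subseteq[n]$, let $W_S=\E_{\mu^{\otimes n}}[W\mid(\tau_i)_{i\in S}]$.
Explicitly,
\[
W_S=A^{H|S|}\sum_{(\tau_j)_{j\notin S}}\bar\alpha(\tau_{1:n})\prod_{j\notin S}M(\tau_j).
\]
For each $i\in S$, run episode $i$ in the environment that emits the observations of $\tau_i$ regardless of the actions, and run the other episodes in $M$.
By \eqref{eq:factor}, the sum above is the probability of obtaining $(\tau_i)_{i\in S}$ in this experiment.
Thus, $W_S\le A^{H|S|}$.
Since $\E W_S=1$, we get $\E W_S^2\le A^{H|S|}$.

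Let $m=\lceil2nA^H/\eta^2\rceil$, and collect independent episodes $\tau_{i,j}\sim\mu$ for $i\in[n]$ and $j\in[m]$.
For $\mathbf j\in[m]^n$, put $W(\mathbf j)=W(\tau_{1,j_1},\dots,\tau_{n,j_n})$, and let $Z=m^{-n}\sum_{\mathbf j}W(\mathbf j)$.
Draw $\mathbf j$ with probability proportional to $W(\mathbf j)$, and then draw a transcript from $\alpha/\bar\alpha$.
If $Z=0$, return any transcript.

We have $\E Z=1$.
Two independent uniform index vectors agree exactly on $S$ with probability at most $m^{-|S|}$.
In that case, the expected product of their weights is $\E W_S^2$.
Therefore,
\[
\E(Z-1)^2\le(1+A^H/m)^n-1\le e^{\eta^2/2}-1\le\eta^2 .
\]
For a set $E$ of transcripts, let $\theta_E\in[0,1]$ be the conditional probability of returning an element of $E$, given the collected episodes.
By construction, $\E[Z\theta_E]=\PP_M(E)$.
It follows that $|\E\theta_E-\PP_M(E)|\le\E|1-Z|\le\eta$.
\end{proof}

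\section{Lower Bounds on Sample Complexity}

All three parts of Theorem~\ref{thm:lower} use the same family.
Its parameters are integers $U\ge k\ge2$ and $r\ge1$, and numbers $\lambda,\gamma\in(0,1]$.
We call the elements of $[U]$ \emph{tokens}.
An environment consists of a secret $b\in\FF_2^r$ and \emph{shares} $G(S,u)\in\FF_2^r$, one for every $k$-element set $S\subseteq[U]$ and every $u\in S$, subject to
\[
\sum_{u\in S}G(S,u)=b\qquad\text{for every }S.
\]
An episode proceeds as follows.
\begin{enumerate}
\item With probability $\lambda$, the learner observes a uniform token $u$.
Otherwise, it observes a blank.
\item The learner names a $k$-element set $S$.
It observes $G(S,u)$ if this episode has a token $u\in S$, and a blank otherwise.
\item The learner guesses the secret.
A correct guess earns reward one with probability $\gamma$.
In all other cases, the reward is zero.
\end{enumerate}
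This is an MDP whose function $Q^\star$ depends only on $b$.
When $U=2^r$, the set and the guess can be written one bit at a time, with the state recording the token and the bits written so far.
An invalid set produces a blank.
This version has two actions and horizon $(k+1)r$.

A learner of capacity $k$ can keep episodes open until it holds $k$ distinct tokens, closing at once any episode with a blank or a repeated token.
It then names the set of these tokens in all $k$ episodes and adds the shares.
This recovers $b$, and hence an optimal policy.

\begin{lemma}\label{lem:token}
Draw $b$ uniformly, and draw $G$ uniformly subject to the constraints.
Fix an integer $q\ge1$.
Say that a $T$-episode learner \emph{wins} if more than $q$ tokens are drawn or the guess in episode $T$ equals $b$.
In either version, a learner of capacity $k-1$ wins with probability at most
\[
2^{-r}+T\gamma2^{-r}+\frac{kq^2}U+\Pr\{\mathrm{Binomial}(T,\lambda)>q\}.
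\]
\end{lemma}

\begin{proof}
Stop the run when the $(q+1)$st token is drawn.
The last term is the probability of this event.
Give each episode an independent coin that succeeds with probability $\gamma$, so that the reward is one exactly when the coin succeeds and the guess is correct.

Consider a null experiment in which all shares are independent and uniform, all observed rewards are zero, and $b$ is independent of the transcript.
In the real experiment, any collection containing at most $k-1$ shares of each set is uniform and independent of $b$.
By drawing shares when they are first requested, we can couple the experiments until one of the following occurs:
\begin{enumerate}
\item[(i)] an episode with a successful coin guesses $b$;
\item[(ii)] the $k$th distinct share of some set is requested.
\end{enumerate}
It suffices to bound these events, and that of a correct guess in episode $T$, in the null experiment.
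The correct guess has probability at most $2^{-r}$, and (i) has probability at most $T\gamma2^{-r}$.

Suppose that (ii) occurs for $S$.
When the first share of $S$ was revealed, at most $k-1$ episodes were open.
Some $u\in S$ was therefore held by none of them, and must have been drawn by an episode opened later.
Before the run stops, at most $q$ sets have a revealed share, and together they contain at most $kq$ tokens.
Each of the first $q$ token draws hits a previously exposed set with conditional probability at most $kq/U$.
Thus, (ii) has probability at most $kq^2/U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a learner uses $T-1$ episodes and outputs an $\veps$-optimal policy with probability at least $1-\delta$, where $\veps<\gamma$.
Append one episode played with its output.
An $\veps$-optimal policy guesses correctly with probability at least $1-\veps/\gamma$.
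The extended learner thus wins with probability at least
\begin{equation}\label{eq:win}
(1-\delta)(1-\veps/\gamma).
\end{equation}

\emph{Part (a).}
For an integer $q\ge25$, choose
\[
k=2,\quad r=1,\quad U=50q^2,\quad\lambda=\frac{24}n,\quad\gamma=\frac\lambda q,\quad
\veps=\frac\gamma{10},\quad T=\Bigl\lfloor\frac q{25\lambda}\Bigr\rfloor=\Bigl\lfloor\frac{qn}{600}\Bigr\rfloor .
\]
The expected number of episodes needed to obtain two distinct tokens is at most $3/\lambda=n/8$.
Markov's inequality gives $n_2(\cM,0,1/8)\le n$ for every subclass $\cM$.
By Lemma~\ref{lem:token} and Markov's inequality, an online learner with $T$ episodes wins with probability at most
\[
\frac12+\frac1{50}+\frac1{25}+\frac1{25}=0.6
\]
when $(b,G)$ is uniform.

We now reduce the size of the class.
Given $b$, the table is specified by the $D=\binom U2$ free bits $G(S,\min S)$.
Let $\beta=2^{-q}/25$.
By Hoeffding's inequality and a union bound, there is a multiset $\mathcal Z\subseteq\FF_2^D$ of size $\lceil2(D+2)/\beta^2\rceil$ on which every nontrivial $\pm1$-valued parity has mean at most $\beta$ in absolute value.
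Let $\cM$ contain the environments with $b\in\FF_2$ and free bits in $\mathcal Z$.

Fix $b$ and all randomness other than the free bits.
The winning event is then computed by a decision tree of depth at most $q$.
The tree has at most $2^q$ leaves, and the indicator of each leaf has Fourier $\ell_1$-norm one.
Drawing the free bits from $\mathcal Z$ therefore changes the winning probability by at most $2^q\beta=0.04$.
On average over this prior on $\cM$, every online learner wins with probability at most $0.64$.

With $\delta=1/4$, the value of \eqref{eq:win} is $0.675$.
Hence, $n_1(\cM,\veps,1/4)\ge T$.
Finally, $\log|\cM|\le C_0q$ for an absolute constant $C_0$, and we take $q=\lfloor(\log N)/C_0\rfloor$.

\emph{Part (b).}
Use the two-action version with $U=2^r$ and $\lambda=\gamma=1$, and include every $(b,G)$.
The first $k$ tokens are distinct with probability at least $1-k^2/U\ge7/8$.
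For capacity $k-1$, Lemma~\ref{lem:token} with $q=T$ bounds the winning probability by $(k+2)T^22^{-r}$.
For $\veps=\delta=1/2$, \eqref{eq:win} requires this to be at least $1/4$.
Rearranging gives the claim.

\emph{Part (c).}
One-way functions yield a pseudorandom function family $\Phi_z:\{0,1\}^{2r}\to\{0,1\}^r$ with keys $z\in\{0,1\}^r$ \citep{goldreich1986,hastad1999}.
This means that no polynomial-time algorithm with oracle access distinguishes $\Phi_z$, for a uniform key, from a uniformly random function with non-negligible advantage.
In part (b) with $k=2$, keep only the tables
\[
G(S,\min S)=\Phi_z(S),\qquad G(S,\max S)=\Phi_z(S)+b .
\]
There are at most $4^r$ environments, and the learner of capacity two described above is efficient.

Suppose that an efficient online learner succeeded.
A distinguisher could draw $b$, simulate the environment using its oracle, and test the guess in the appended episode.
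With a pseudorandom oracle, this guess is correct with probability at least $1/4$.
With a random oracle, it is correct with probability at most $4T^22^{-r}$, which is negligible.
This contradicts pseudorandomness.
\end{proof}

\section{Bounds on Cumulative Regret}

\subsection{Separation}

\begin{proof}[Proof of Theorem~\ref{thm:regretlower}]
Let $r=2\lceil\log_2k\rceil$ and $\lambda=4r/k\le1$.
There is one environment for each $b\in\FF_2^r$, so $|\cM|\le4k^2$.
With probability $\lambda$, the first observation is a \emph{hint} $(c,\langle c,b\rangle)$ with $c$ uniform in $\FF_2^r$.
Otherwise, it is blank.
The only action is a guess of $b$, and the reward indicates whether the guess is correct.

A learner of capacity $k$ opens episodes in batches of $k$.
In each batch, it guesses a secret consistent with all hints seen so far.
Each episode eliminates a fixed wrong secret with probability $\lambda/2$.
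After $j\ge1$ full batches have been opened, some wrong secret survives with probability at most $2^re^{-2rj}\le2^{-rj}$.
Allowing for one final partial batch, the regret is at most $2k\sum_{j\ge1}2^{-rj}\le4/k\le1$.

For an online learner, draw $b$ uniformly and reveal in advance all hints from the first $T_0=\lfloor k/16\rfloor$ episodes.
Their expected number is at most $r/4$, so there are at most $r/2$ of them with probability at least $1/2$.
In that case, $b$ is conditionally uniform on at least $2^{r/2}\ge k$ values.
Given the hints and the learner's randomness, its guesses follow a fixed sequence until the first reward.
The probability of any reward in these episodes is thus at most $T_0/k\le1/16$.
Later episodes have nonnegative regret, so the total regret is at least $\frac{15}{32}T_0\ge k/40$.
\end{proof}

\subsection{Upper Bound}

For an environment $M$, define the \emph{gap} $\Delta_M(x,a)=V_M(x)-Q_M(x,a)\in[0,1]$.
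Consider a learner that opens a possibly random number $\nu\le m$ of episodes and closes all of them.
Let $\Gamma_M$ be the sum of the gaps of all its actions.
Let $\Xi_M$ be the sum of the following increments: $V_M(o_1)-V_M^\star$ for each opening, and $V_M(x,a,o)-Q_M(x,a)$ for each action $a$ at a history $x$ that produces $o$.

\begin{lemma}\label{lem:gap}
Every transcript satisfies
\begin{equation}\label{eq:gap}
\sum_{i\le\nu}g(\tau_i)=\nu V^\star_M-\Gamma_M+\Xi_M .
\end{equation}
If the learner runs in $M$, then $\E\Xi_M=0$ and $\E\Xi_M^2\le3m$.
Moreover, at any time, the conditional expectation of the remaining gaps of an open episode is at most one.
\end{lemma}

\begin{proof}
Since $V_M(\tau)=g(\tau)$, identity \eqref{eq:gap} follows by telescoping within each episode.
The next observation of an episode depends only on its own history and action.
Thus, in $M$, every increment has mean zero given the transcript so far and the chosen move.
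This gives $\E\Xi_M=0$, and then $\E\Gamma_M\le m$ by \eqref{eq:gap}.
Telescoping from an intermediate history proves the last claim.

Each increment has the form $X-\bar X$, where $\bar X$ is the conditional mean of $X$.
By orthogonality of martingale increments, $\E\Xi_M^2=\E\sum(X^2-\bar X^2)$.
Within episode $i$, the sum equals
\[
g(\tau_i)^2-(V_M^\star)^2+\sum_{(x,a)}\bigl(V_M(x)^2-Q_M(x,a)^2\bigr)\le1+2\sum_{(x,a)}\Delta_M(x,a),
\]
where $(x,a)$ ranges over the decisions in that episode.
Hence, $\E\Xi_M^2\le m+2\E\Gamma_M\le3m$.
\end{proof}

The next lemma provides a policy that is nearly optimal in a reference environment, yet detects every member of $\cM$ with a substantially larger optimal value.

\begin{lemma}\label{lem:probe}
Let $B_m=8(R_k(\cM,m)+k)+10\sqrt m+1$.
For every environment $\bM$, there is a policy $p$ such that
\begin{enumerate}
\item[(i)] $J_{\bM}(p)\ge V^\star_{\bM}-(B_m+1)/m$;
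\item[(ii)] every $M\in\cM$ with $d_p^2(M,\bM)\le1/(32m)$ satisfies $V_M^\star\le V^\star_{\bM}+B_m/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an $m$-episode learner of capacity $k$ that attains $R=R_k(\cM,m)$.
It exists because the mixtures of deterministic learners form a compact set, on which the worst-case regret is lower semicontinuous.
Follow this learner until its accumulated $\bM$-gap first reaches $B_m$.
If that happens, finish the open episodes with $\bM$-optimal actions, and then play all remaining episodes with such actions.
Let $p$ be the embedded policy of this modified learner for the reference $\bM$.

The total $\bM$-gap is at most $B_m+1$.
In $\bM$, an episode of $p$ is distributed as a uniformly chosen episode of the modified learner.
Taking expectations in \eqref{eq:gap} proves (i).

For (ii), let $\nu$ be the number of episodes opened before the switch, with $\nu=m$ if there is no switch.
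Apply Lemma~\ref{lem:gap} to these $\nu$ episodes, once with $M$ and once with $\bM$.
Subtracting the identities gives
\begin{equation}\label{eq:two}
\nu(V_M^\star-V_{\bM}^\star)+\Gamma_{\bM}=\Gamma_M-\Xi_M+\Xi_{\bM}.
\end{equation}
In $M$, the gaps before the switch have expected sum at most $R$, because the original learner would also incur them.
At most $k$ episodes are open at the switch, so $\E\Gamma_M\le R+k$.

By the inequalities of Markov and Chebyshev, each of the events $\Gamma_M>8(R+k)$ and $|\Xi_M|>5\sqrt m$ has probability at most $1/8$ in $M$.
Likewise, $|\Xi_{\bM}|>5\sqrt m$ has probability at most $1/8$ in $\bM$.
Theorem~\ref{thm:embed} bounds the total variation distance between the two transcript laws by $1/2$.
Since $3/8+1/2<1$, some transcript avoids all three events.
For this transcript, the right-hand side of \eqref{eq:two} is at most $B_m-1$.

If $V_M^\star\le V_{\bM}^\star$, there is nothing to prove.
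Otherwise, \eqref{eq:two} gives $\Gamma_{\bM}<B_m$, so no switch occurred and $\nu=m$.
Using \eqref{eq:two} again yields (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Maintain $\hM_t$ as in Lemma~\ref{lem:est}.
Divide the rounds into epochs indexed by $m=1,2,4,\dots$, where epoch $m$ has $200mL$ rounds, and stop after round $T$.
Every epoch that starts satisfies $m\le\max\{1,T/L\}$.

Each epoch has a baseline policy $\rho_m$, with $\rho_1$ arbitrary.
In round $t$ of epoch $m$, play
\[
\pi_t=\tfrac13\bigl(\rho_m+\pi_{\hM_t}+p_t\bigr),
\]
where $p_t$ is given by Lemma~\ref{lem:probe} for $m$ and $\hM_t$.
At the end of the epoch, let $I_m$ contain the $100mL$ rounds with the largest values of $V^\star_{\hM_t}$.
Define $\rho_{2m}$ as the uniform mixture of $\pi_{\hM_t}$ over $t\in I_m$.

Let $M$ be the true environment, and write $d_t=d_{\pi_t}(M,\hM_t)$.
By Lemma~\ref{lem:est} and Markov's inequality, $\sum_td_t^2\le L$ with probability at least $1-1/T$.
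The complementary event contributes at most one to the regret, so we work on this event.
Each of the three components $\pi$ of $\pi_t$ satisfies $d_\pi^2(M,\hM_t)\le3d_t^2$.

\emph{The baselines.}
At most $96mL$ rounds of epoch $m$ have $d_t^2>1/(96m)$.
In every other round, Lemma~\ref{lem:probe}(ii) gives $V^\star_{\hM_t}\ge V^\star_M-B_m/m$.
A complete epoch has more than $100mL$ such rounds, so this inequality holds throughout $I_m$.
By \eqref{eq:value} and the Cauchy--Schwarz inequality,
\[
V^\star_M-J_M(\rho_{2m})\le\frac{B_m}m+\frac{\sqrt6}{|I_m|}\sum_{t\in I_m}d_t
\le\frac{B_m}m+\sqrt{\frac6{100m}}\le\frac{2B_m}m .
\]

\emph{The played policies.}
Lemma~\ref{lem:probe}(i) and $V^\star_{\hM_t}\ge J_{\hM_t}(\rho_m)$ imply $J_{\hM_t}(\pi_t)\ge J_{\hM_t}(\rho_m)-B_m/m$.
Applying \eqref{eq:value} to both $\pi_t$ and $\rho_m$, and using $\sqrt2+\sqrt6<4$, we obtain
\[
V_M^\star-J_M(\pi_t)\le V_M^\star-J_M(\rho_m)+\frac{B_m}m+4d_t .
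\]
Summing over the rounds gives $O(L\sum_mB_m)+4\sqrt{TL}$.
Since $L\sum_m\sqrt m=O(L+\sqrt{TL})$, the first claim follows.

For the second claim, fix $m\le T$.
Follow an optimal $T$-episode learner until it tries to open episode $m+1$, and then close the open episodes arbitrarily.
Lemma~\ref{lem:gap} gives $R_k(\cM,m)\le R_k(\cM,T)+k$.
There are $O(\log T)$ epochs, which completes the proof.
\end{proof}

\section{Locally Private Protocols}

\begin{proof}[Proof of Corollary~\ref{cor:ldp}]
Given data $x_1,\dots,x_n$, the probability of a transcript has the form $\alpha(\omega)\prod_iq_i(\omega,x_i)$, where $q_i$ collects the reply probabilities of user $i$.
For data distributions $M$ and $\bM$, Lemma~\ref{lem:jayram} applies with $u_i=\E_{x\sim M}q_i(\cdot,x)$ and $\bar u_i=\E_{x\sim\bM}q_i(\cdot,x)$.

Replace the embedded policy by the following query to a new user.
The analyst draws $i$ uniformly and draws artificial data for the other $n-1$ positions from $\bM$.
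The user inserts their own datum at position $i$, simulates the whole protocol, and returns its transcript $\omega$.
For every choice of $i$ and of the artificial data, this reply has the privacy parameters of the original protocol.

The law of $(i,\omega)$ is affine in the true data distribution $M$.
Its squared Hellinger distance from the corresponding law under $\bM$ equals $n^{-1}\sum_ih^2(\PP_{\{i\}},\PP_\emptyset)$.
Thus, the inequality of Theorem~\ref{thm:embed} holds for this query.
Lemma~\ref{lem:est} and the proof of Theorem~\ref{thm:finite} use only this inequality and the affine dependence on $M$, so they prove (a).

For (b), let $\cM_j$ contain all distributions whose labels agree with the $j$th concept.
This set is convex, and the classification error is nonnegative and affine in the distribution.
The analyst has finitely many possible queries, indexed by $i$ and the artificial data, so the minimax step also applies.
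The proof of Theorem~\ref{thm:convex} therefore gives (b).
\end{proof}

%-------------------------------------------------------------------
\end{document}
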